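# Locking and discrete-time lossless convexification for state constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless convexification with state constraints has been proved in continuous time, but the program that is actually solved lives on a grid. This paper analyzes that program for time-invariant linear systems with lower and upper bounds on the control norm. When the state is confined to a controllability subspace $\mathcal X$, the zero-order-hold transcription converges on all strictly feasible problems if and only if $A^{2j}\mathcal X\subset\mathcal X+\operatorname{im}B$ for every $j$. Otherwise it has a spurious conserved quantity. A feedback hold removes this defect without enlarging the program.

For this hold, consider any closed convex state constraint of maximal relative degree, with no further control constraints. Every feasible program on a fine grid then has an optimal solution that misses the lower bound by $\eta$ or more on at most $M/\eta$ steps, with $M$ independent of the grid. Nothing is assumed about where the state constraint is active. If there is no subspace constraint, or the running cost is constant, the total number of violated steps is bounded. Under a short-horizon condition the bounds hold for every optimal solution. They then also hold for a subspace constraint with linear control constraints, under a rank and controllability condition. An example shows that strong controllability cannot replace the relative degree hypothesis.

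*Keywords:* Optimal control; State constraints; Lossless convexification; Direct transcription; Sampling zeros

## 1. Introduction

This paper asks whether lossless convexification with state constraints survives discretization. Lossless convexification replaces a non-convex lower bound on the control magnitude by a convex relaxation whose solutions still satisfy the bound (Açıkmeşe & Blackmore, 2011; Açıkmeşe & Ploen, 2007). Harris and Açıkmeşe (2014) proved that this works when the state evolves in a subspace, under a strong controllability condition. To compute a solution, they hold the control constant on each step of a grid and impose the constraints at the nodes. This procedure needs two further facts. The finite program must approximate the relaxation, and its solutions must respect the bound that was relaxed.

The first fact can fail. We give an exact algebraic test for it, which involves only the even powers of the system matrix. When the test fails, the nodal constraints freeze a linear function of the state, and refining the grid does not release it. We call this *locking*, after the similar effect in finite elements (Babuška & Suri, 1992). It occurs in the rendezvous example of Harris and Açıkmeşe (2014). Their continuous-time theorem is unaffected, and changing one matrix exponential repairs the transcription.

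The main result concerns the second fact. We bound the violations of the non-convex constraint independently of the grid. The result covers every convex position constraint on a fully actuated linear mechanical system, including landing cones and polyhedral corridors. The trajectory may meet the boundary any number of times or stay on it. Existence of an optimal solution with few violations requires no constraint qualification, transversality condition, or perturbation of the data.

Earlier results with active state constraints are in continuous time; see Kunhippurayil and Harris (2022), Leparoux, Hérissé, and Jean (2022), and the survey by Malyuta et al. (2022). The closest discrete-time result is due to Luo, Echigo, and Açıkmeşe (2024). Without state constraints, and after a small random perturbation of the dynamics, they show that a normal problem has fewer violated steps than states. Pointing constraints and piecewise linear controls are treated by Luo, Spada, and Açıkmeşe (2025) and Kiami (2024). We know of no earlier bound of this kind with state constraints. Upadhyay, Ganguly, and Chatterjee (2026) impose the subspace constraint at all times on piecewise constant controls. Their feasible set lies inside the nodal one, so the locking result applies to it as well.

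Without state constraints, the discrete adjoint is determined by one vector, and violations are counted by a rank argument. With them, a new multiplier enters at every node. We use instead an interpolation estimate that is uniform in the grid. It is related to classical disconjugacy on short intervals (Coppel, 1971) and uses standard properties of divided differences (de Boor, 2005). The positive coefficients in Lemma 7 are those of the limiting polynomials of Åström, Hagander, and Sternby (1984). One-sided changes of a trajectory were used for a continuous-time bang-bang theorem by Cerf and Mariconda (1995). It is also known that sampling can alter the geometric structure of a system (Grizzle & Shor, 1988).

Section 2 states the problems and results. Section 3 proves the test for locking. Section 4 gives the interpolation estimate, and Section 5 proves the main theorem. Section 6 discusses computation, and Sections 7–9 contain examples.

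The Euclidean norm is $|\cdot|$ unless another norm is named. Interiors, normals, orthogonal complements, and transposes in the state space are taken relative to $\mathcal X$ once the state has been restricted to it. We write $a\lesssim b$ if $a$ is at most $b$ times a constant that is independent of the grid and of the margin $\eta$ defined below.

## 2. Problem formulation

The non-convex problem is P0.

$$
\begin{aligned}
\text{P0:}\quad\min\quad & m(x(t_f))+\int_0^{t_f}\ell(\kappa(u(t)))\,dt\\
\text{subj. to}\quad & \dot x=Ax+Bu+w,\quad x(0)=x_0,\quad x(t_f)\in\mathcal T,\\
&\rho_1\le\kappa(u)\le\rho_2,\quad Cu\le d,\quad x(t)\in\mathcal S\subset\mathcal X .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^{d_x}$, the control $u\in\mathbb R^{d_u}$ is measurable, and all data are constant. The constraint $Cu\le d$ may be absent. We assume the following throughout.

(i) $\kappa$ is a norm and $0<\rho_1<\rho_2$. The functions $m$ and $\ell$ are finite and convex, and $\ell$ is nondecreasing.

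(ii) $\mathcal X\ne\{0\}$ is a controllability subspace: any two of its points can be joined within it by a trajectory of $\dot x=Ax+Bu$. Also $w\in\mathcal W:=\mathcal X+\operatorname{im}B$.

(iii) $\mathcal S$ is closed and convex, has interior points relative to $\mathcal X$, and contains $x_0$ and the closed convex set $\mathcal T$.

Thus $\mathcal X$ carries the equality constraints on the state and $\mathcal S$ the inequalities. Either $\mathcal X=\mathbb R^{d_x}$ or $\mathcal S=\mathcal X$ is allowed.

The usual relaxation introduces $\Gamma\in[\rho_1,\rho_2]$ with $\kappa(u)\le\Gamma$ and running cost $\ell(\Gamma)$. Minimizing over $\Gamma$ gives problem P1. It is P0 with control set and running cost

$$
U=\{u:\kappa(u)\le\rho_2,\ Cu\le d\},\qquad \bar\ell(u)=\ell(\max\{\kappa(u),\rho_1\}).
$$

To discretize P1, let $t_f=Nh$, fix a matrix $F$, and use $u(t)=u_k+F(x(t)-x_k)$ on step $k$. With $A_F=A+BF$ and $\Psi_h=\int_0^1e^{shA_F}ds$, exact integration gives

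$$
\begin{aligned}
\text{P2:}\quad\min\quad & m(x_N)+h\sum_{k=0}^{N-1}\bar\ell(u_k)\\
\text{subj. to}\quad & x_{k+1}=x_k+h\Psi_h(Ax_k+Bu_k+w),\\
& u_k\in U,\quad x_k\in\mathcal S,\quad x_N\in\mathcal T .
\end{aligned}\tag{2}
$$

The choice $F=0$ is the zero-order hold. A matrix $F$ is a *friend* of $\mathcal X$ if $A_F\mathcal X\subset\mathcal X$. Friends exist because $A\mathcal X\subset\mathcal W$ (Wonham, 1985).

**Criterion 1.** $A_F^{2j}\mathcal X\subset\mathcal X+\operatorname{im}B$ for $j=1,\dots,d_x-1$.

Every friend satisfies Criterion 1. Call P1 *strictly feasible* if it has a feasible trajectory whose control and state stay in compact subsets of the interiors of $U$ and $\mathcal S$.

**Theorem 2.** *(i) If Criterion 1 holds and P1 is strictly feasible, then P2 is feasible for all large $N$, and the optimal values of P1 and P2 differ by $O(h)$.*

*(ii) If Criterion 1 fails, there is a nonzero linear functional $c$ on $\mathcal X$ with the following property. For small $h$, every $N$, and arbitrary controls, each solution of the recursion in (2) with all nodes in $\mathcal X$ satisfies*

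$$
|c(x_N-x_0)|\lesssim h^2|x_N-x_0|. \tag{3}
$$

*Hence, if $\mathcal T=\{x_f\}$ and $c(x_f-x_0)\neq0$, then P2 is infeasible for all small $h$. Yet P1 is strictly feasible if $\mathcal S=\mathcal X$, $C$ is absent, and $\rho_2$ is large.*

For the main result, define

$$
\mathcal R_0=\{0\},\qquad \mathcal R_{j+1}=\mathcal X\cap(A\mathcal R_j+\operatorname{im}B),
$$

and let $\nu$ be the least index with $\mathcal R_\nu=\mathcal X$. The set $\mathcal S$ has *maximal relative degree* if $\mathcal S+\mathcal R_{\nu-1}=\mathcal S$. For $\ddot q=A_1q+A_2\dot q+u+g$ on the whole state space, $\nu=2$, and the condition says that $\mathcal S$ constrains only the position.

**Criterion 3.** (i) $F$ is a friend, $\mathcal S$ has maximal relative degree, and $C$ is absent; or

(ii) Criterion 1 holds, $\mathcal S=\mathcal X$, the restriction of $C$ to $\{u:Bu\in\mathcal X\}$ is onto, and $\mathcal X$ remains a controllability subspace when the inputs are restricted to $\ker C$.

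Given the rank condition, the last requirement in (ii) is the time-invariant strong controllability condition of Harris and Açıkmeşe (2014).

Let $\rho_*$ be the largest minimizer of $\ell$ on $[\rho_1,\rho_2]$. Step $k$ is *violated* if $\kappa(u_k)<\rho_1$, and *slack* if $\kappa(u_k)<\rho_*$. A slack step has *margin* $\eta>0$ if there is a control $u^\circ$ such that

- $\kappa(u^\circ)\le\rho_*-\eta$;
- $\Psi_h(Ax_k+Bu^\circ+w)\in\mathcal X$;
- $Cu^\circ\le d$, with equality in each row that is active for $u_k$.

The *excess cost* of a trajectory of P2 is its cost minus $Nh\,\ell(\rho_1)$. Call P2 *strictly feasible* if it has a feasible trajectory with all $u_k$ interior to $U$ and $x_1,\dots,x_{N-1}$ interior to $\mathcal S$. The horizon $N$ is *short* if, for the same $h$ and some $N'>N$, either

- the optimal excess cost is smaller with $N'$ steps than with $N$; or
- P2 is strictly feasible with $N'$ steps but not with $N$.

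**Theorem 4.** *Suppose that Criterion 3 holds, and fix $T>0$. There are constants $h_0,M>0$ such that the following statements hold whenever $h\le h_0$, $Nh\le T$, and P2 is feasible.*

*(i) If the horizon is short, every optimal solution of P2 has at most $M/\eta$ slack steps of margin $\eta$, for every $\eta>0$.*

*(ii) Under Criterion 3(i), some optimal solution has this property whether or not the horizon is short.*

In two cases this bounds the number of all violated steps. If $\mathcal X=\mathbb R^{d_x}$, and $C$ is absent or $d=0$, then $u^\circ=0$ gives every violated step the margin $\rho_1$. If $\ell$ is constant, as in minimum time problems, then $u^\circ=u_k$ gives the margin $\rho_2-\rho_1$. In general, $u^\circ=u_k$ shows that at most $M/\eta$ steps have $\kappa(u_k)\le\rho_1-\eta$.

## 3. Sampling a controllability subspace

This section reduces the recursion to $\mathcal X$ and proves Theorem 2. The series for $z/(e^z-1)$ gives, for small $h$,

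$$
\Psi_h^{-1}=I-\tfrac h2A_F+\sum_{j\ge1}\theta_jh^{2j}A_F^{2j}. \tag{4}
$$

Here $(2j)!\,\theta_j$ is the Bernoulli number of index $2j$, so $\theta_j\neq0$. The first two terms map $\mathcal X$ into $\mathcal W$ for every $F$.

**Lemma 5.** *Suppose that Criterion 1 holds. For small $h\ge0$ and $x\in\mathcal X$, the pairs $(y,u)$ with $y=\Psi_h(Ax+Bu+w)\in\mathcal X$ are exactly those of the form*

$$
y=A_hx+B_hv+w_h,\qquad u=F_hx+G_hv+o_h, \tag{5}
$$

*with $v$ free. The coefficients are analytic in $h$, $G_0$ is injective, and $(A_0,B_0)$ is controllable on $\mathcal X$. If $F$ is a friend, one may take*

$$
A_0=A_F|_{\mathcal X},\qquad A_h=\Psi_hA_0,\qquad B_h=\Psi_hB_0,
$$

*and then $\mathcal R_j=\operatorname{im}[B_0,\dots,A_0^{j-1}B_0]$.*

**Proof.** By the Cayley–Hamilton theorem, the inclusion in Criterion 1 holds for all $j$. By (4), the map $E_h(y,u)=\Psi_h^{-1}y-Bu$ sends $\mathcal X\times\mathbb R^{d_u}$ into $\mathcal W$. It is onto at $h=0$, so it has a right inverse and a kernel basis that are analytic near $0$. Solving $E_h(y,u)=Ax+w$ gives (5). Since $B_0=BG_0$, the matrix $G_0$ is injective. At $h=0$, with $y=\dot x$, (5) describes the continuous trajectories in $\mathcal X$. Hence $(A_0,B_0)$ is controllable.

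If $F$ is a friend, $\Psi_h$ maps $\mathcal X$ onto itself, so the condition on $u$ is $Ax+Bu+w\in\mathcal X$. Take $F_h=F$, a constant basis $G_h$ of $\{u:Bu\in\mathcal X\}$, and a constant $o_h$ with $Bo_h+w\in\mathcal X$. The last claim follows from $\mathcal R_{j+1}=A_F\mathcal R_j+(\mathcal X\cap\operatorname{im}B)$. □

**Proof of Theorem 2.** (i) The states and inputs $v$ of feasible trajectories are uniformly bounded. Given a trajectory of P1, let $v_k$ be the mean of $v$ over step $k$, and run the recursion $x_{k+1}=x_k+hy_k$ with (5). The local error is $O(h^2)$, so $x_k=x(kh)+O(h)$. The Gramians

$$
h\sum_{k<N}(I+hA_h)^kB_hB_h^T(I+hA_h^T)^k
$$

converge to the nonsingular Gramian of $(A_0,B_0)$. Thus a change of $O(h)$ in each $v_k$ achieves $x_N=x(t_f)$. Each $u_k$ is then within $O(h)$ of the mean of $u$ over its step.

Apply this construction to a convex combination of any feasible trajectory and the strictly feasible one, with weight $c_1h$ on the latter. For a large constant $c_1$, the result is feasible for P2. By Jensen's inequality, its cost exceeds that of the first trajectory by at most $O(h)$.

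Conversely, given a trajectory of P2, set $v(t)=v_k$ on step $k$ and correct the endpoint with the continuous Gramian. The result ends at $x_N$ and is within $O(h)$ of $(x_k,u_k)$ on step $k$. A convex combination as above makes it feasible for P1 at an added cost of $O(h)$.

(ii) Let $j$ be the least index for which the inclusion fails. Choose $\lambda\in\mathbb R^{d_x}$ orthogonal to $\mathcal W$ such that $c(x)=\lambda^TA_F^{2j}x$ is not zero on $\mathcal X$. Since $Ax_k+Bu_k+w\in\mathcal W$,

$$
\lambda^T\Psi_h^{-1}x_{k+1}=\lambda^T\Psi_h^{-1}x_k . \tag{6}
$$

On $\mathcal X$, (4) gives $\lambda^T\Psi_h^{-1}=\theta_jh^{2j}(c+O(h^2))$, which proves (3). The claim about P1 follows from qualification (ii) of Section 2. □

## 4. An interpolation estimate

This section shows that, on a short interval, certain forced difference equations behave like the equation of a polynomial. Write $\Delta y_s=(y_{s+1}-y_s)/h$. In this section $\nu$ is any positive integer and $|\cdot|$ is any norm.

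**Lemma 6.** *There is a constant $c_\nu$ with the following property. Let $n\ge\nu$ and $nh\le1$, and let vectors $\pi_0,\dots,\pi_n$ satisfy*

$$
\Delta^\nu\pi_s=\sum_{j<\nu}\Delta^jf^j_s+r_s\quad(0\le s\le n-\nu),\qquad |f^j_s|\le K|\pi_s|\quad(0\le s<n). \tag{7}
$$

*Put $\varepsilon=c_\nu Knh$.*

*(i) Suppose that $\phi(r_s)\ge\gamma|r_s|$ for all $s$, where $\phi$ is a linear functional of norm one and $\gamma>0$. If $(3+2/\gamma)\varepsilon<1$ and $\pi$ vanishes at $\nu+1$ indices that include $0$ and $n$, then $\pi\equiv0$.*

*(ii) If $r\equiv0$ and $\varepsilon\le1/4$, there is a vector polynomial $P$ of degree less than $\nu$ with $|\pi_s-P(s)|\le4\nu\varepsilon|\pi_s|$ for all $s$.*

**Proof.** For $Z\subset\{0,\dots,n\}$, let $[Z]y$ be the divided difference of $y$ on $Z$. Let $D_Z(s)>0$ be the largest product of all but one of the distances $|s-z|$, $z\in Z$.

*Step 1: a bound for the terms $f^j$.* Let $Q$ be a scalar polynomial of degree less than $\nu$, and let $0\le s<n$. Put $g(t)=Q(t)$ for $t>s$ and $g(t)=0$ otherwise. We claim that, for $\#Z\le\nu+1$,

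$$
|[Z]g|\,D_Z(s)\le c'_\nu\max_{[0,n]}|Q|. \tag{8}
$$

If $\max Z\le s$, the left side is zero. If $\min Z>s$ and $\#Z=q+1$, then $|[Z]g|\le\max_{[0,n]}|Q^{(q)}|$ and $D_Z(s)\le n^q$, so Markov's inequality gives (8). In the remaining case use

$$
[Z]g=\frac{[Z\setminus\{\min Z\}]g-[Z\setminus\{\max Z\}]g}{\max Z-\min Z}.
$$

The denominator is at least $\max_{z\in Z}|s-z|$. Deleting one point of $Z$ divides $D_Z(s)$ by at most this maximum. Induction on $\#Z$ proves (8).

Now define

$$
R_t=\sum_{j<\nu}\sum_{s<t}h^{\nu-j}\binom{t-s-1}{\nu-j-1}f^j_s .
$$

Then $\Delta^\nu(\pi-R)=r$. Each kernel is a truncated polynomial in $t$, and the polynomial is bounded by $2^\nu h$ on $[0,n]$. By (8), with a suitable $c_\nu$,

$$
|[Z]R|\le\varepsilon\max_s\frac{|\pi_s|}{D_Z(s)}\qquad(\#Z=\nu+1). \tag{9}
$$

*Step 2: positive weights.* Let $V$ have $\nu+2$ points, with extreme points $z_-<z_+$. For $z\in V$ we have $[V\setminus\{z\}]y=[V]((\cdot-z)y)$, which is affine in $z$. Therefore

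$$
[V\setminus\{z\}]=\frac{z-z_-}{z_+-z_-}[V\setminus\{z_+\}]+\frac{z_+-z}{z_+-z_-}[V\setminus\{z_-\}]. \tag{10}
$$

Inserting integers into the gaps of $Z$ and repeating (10) writes $[Z]$ as a convex combination of divided differences on consecutive integers. Hence, for $\#Z=\nu+1$, there are unique weights $\beta_Z(s)\ge0$ with $[Z]y=\sum_s\beta_Z(s)\Delta^\nu y_s$ for all $y$. In particular,

$$
[Z]\pi=[Z]R+\sum_s\beta_Z(s)r_s. \tag{11}
$$

*Step 3: proof of (i).* Let $Z$ be the given set of zeros, and put $\Lambda=\max_s|\pi_s|/D_Z(s)$. Applying $\phi$ to (11) and using (9) gives

$$
\sum_s\beta_Z(s)|r_s|\le\varepsilon\Lambda/\gamma .
$$

Take $t\notin Z$, let $z$ be a nearest point of $Z$, and form $Z'$ by replacing $z$ with $t$. Then $|[Z']\pi|=|\pi_t|/D_Z(t)$.

We compare $Z'$ with $Z$ in two ways. First, $z\le2t$ and $n-z\le2(n-t)$, so (10) with $V=Z\cup\{t\}$ gives $\beta_{Z'}\le2\beta_Z$. Second, $D_Z(s)\le3D_{Z'}(s)$. This is immediate if the product defining $D_Z(s)$ omits $z$. If it omits $z'\ne z$, it follows from

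$$
|s-z|\le|s-t|+|t-z'|\le2|s-t|+|s-z'| .
$$

Equations (9) and (11) for $Z'$ now give $|\pi_t|/D_Z(t)\le(3+2/\gamma)\varepsilon\Lambda$. Hence $\Lambda=0$.

*Step 4: proof of (ii).* We interpolate at weighted Fekete points. Fix $\sigma>0$ and put $\omega_s=|\pi_s|+\sigma$. Choose a set $Y$ of $\nu$ indices that maximizes the absolute Vandermonde determinant divided by $\prod_{y\in Y}\omega_y$. Its Lagrange polynomials satisfy $|l_y(t)|\omega_y\le\omega_t$ at every index $t$. Let $P$ interpolate $\pi$ on $Y$, and put

$$
W_t=\sum_{y\in Y}|l_y(t)|\omega_y,\qquad \Lambda=\max_t|\pi_t|/W_t .
$$

Then $|P(t)|\le W_t\le\nu\omega_t$. For $t\notin Y$, $Z=Y\cup\{t\}$, and $y\in Y$,

$$
|l_y(s)|\prod_{y'\in Y}|t-y'|=|l_y(t)|\,|t-y|\prod_{y'\ne y}|s-y'|\le2|l_y(t)|D_Z(s).
$$

Since $\pi_t-P(t)=\prod_{y\in Y}(t-y)\,[Z]R$, estimate (9) gives $|\pi_t-P(t)|\le2\varepsilon\Lambda W_t$. Thus $\Lambda\le1+2\varepsilon\Lambda$, so $\Lambda\le2$ and $|\pi_t-P(t)|\le4\nu\varepsilon\omega_t$. Let $\sigma\to0$ along a sequence on which $Y$ is constant. □

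## 5. Proof of discrete-time lossless convexification

This section proves Theorem 4. We first show that a short block with many slack steps carries no nonzero multiplier. We then construct two auxiliary problems that would each supply one.

We work in the coordinates (5). Under Criterion 3(ii), $CG_h$ is onto for small $h$. After an affine change of input we may therefore write $v=(v',Cu)$, so that

$$
CF_h=0,\qquad CG_h=[\,0\ \ I\,].
$$

The pair formed by $A_0$ and the columns of $B_0$ belonging to $v'$ is then controllable.

A *window* of a feasible trajectory is a block of steps $a,\dots,b$ such that step $a$ is slack with some margin $\eta$ and $(b-a)h\le\delta\eta$. The small constant $\delta$ is fixed in the course of the proof. Note that $\eta\le\rho_2$, and that all feasible trajectories with $Nh\le T$ are uniformly bounded. Hence $|x_k-x_a|\lesssim\delta\eta$ on a window.

Let $v^\circ$ be the input that corresponds to $u^\circ$ at step $a$. For small $\delta$, the controls $F_hx_k+G_hv^\circ+o_h$ have $\kappa\le\rho_*-\eta/2$ throughout the window. So, at a step that is not slack, every $g_k\in\partial\kappa(u_k)$ satisfies

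$$
g_k^TG_h(v_k-v^\circ)\ge\eta/2,\qquad |g_k|\lesssim1,\qquad |v_k-v^\circ|\lesssim1. \tag{12}
$$

Under Criterion 3(i) we also need a cone that contains the normals to $\mathcal S$. All normals lie in $\mathcal M=\mathcal R_{\nu-1}^\perp\neq\{0\}$. Let $\mathcal S$ contain the ball of radius $2\varrho$ about $\bar x$. A normal $\mu$ at $x_k$ satisfies $\mu^T(x_k-\bar x)\ge2\varrho|\mu|$. For small $\delta$, all normals on the window therefore belong to the convex cone

$$
\mathcal K=\{\mu\in\mathcal M:\mu^T\chi\ge\varrho|\mu|\},\qquad \chi=x_a-\bar x. \tag{13}
$$

If this cone is $\{0\}$, replace $\chi$ by a vector of length $\varrho$ in $\mathcal M$. In either case $\mathcal K\ne\{0\}$, and $\mathcal K$ depends only on $x_a$.

From now on $\Delta y_k=(y_{k-1}-y_k)/h$. This is the operator of Section 4 in the index $s=b-k$. A *multiplier* on a window is a family $(p_k,\alpha_k,\tau_k,\mu_k)$ such that, with $\lambda_k=\alpha_kg_k+C^T\tau_k$ and $g_k\in\partial\kappa(u_k)$,

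$$
\begin{aligned}
&\pi_k:=B_h^Tp_k=G_h^T\lambda_k &&(a\le k\le b),\\
&\Delta p_k=A_h^Tp_k-F_h^T\lambda_k-\mu_k&&(a<k\le b),\\
&\tau_k\ge0,\quad\tau_k^T(Cu_k-d)=0,\quad \alpha_k=0\text{ on slack steps}.
\end{aligned}\tag{14}
$$

Under Criterion 3(i), $\tau$ is absent, $\mu_k\in\mathcal K$, and $\alpha_k$ may have either sign. Under Criterion 3(ii), $\mu_k=0$ and $\alpha_k\ge0$.

Lemma 7 puts the adjoint equation in the form (7).

**Lemma 7.** *Let $\hat B_h$ consist of some columns of $B_h$, and suppose that $[\hat B_0,\dots,A_0^{q-1}\hat B_0]$ is onto. For small $h$ there are uniformly bounded matrices $L_j,H_j$ such that $\Delta p=A_h^Tp+e$ and $\hat\pi=\hat B_h^Tp$ imply*

$$
\Delta^q\hat\pi=\sum_{j<q}\Delta^j(L_j\hat\pi+H_je). \tag{15}
$$

*Suppose further that Criterion 3(i) holds, $\hat B_h=B_h$, and $q=\nu$. Write $\sum_{j<\nu}H_j\Delta^je_k=\sum_{i<\nu}N_ie_{k-i}$ and $D=B_0^T(A_0^T)^{\nu-1}$. Then $D$ is injective on $\mathcal M$, and there are constants $\gamma_i>0$ such that*

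$$
N_i\mu=\gamma_iD\mu+O(h)|\mu|\qquad(\mu\in\mathcal M,\ 0\le i<\nu).
$$

**Proof.** By induction,

$$
\Delta^j\hat\pi=\hat B_h^T(A_h^T)^jp+\sum_{i<j}\hat B_h^T(A_h^T)^{j-1-i}\Delta^ie. \tag{16}
$$

The rank hypothesis gives bounded $L_j$ with $\hat B_h^T(A_h^T)^q=\sum_{j<q}L_j\hat B_h^T(A_h^T)^j$. Eliminating $p$ from (16) proves (15).

If $\mu\in\mathcal M$ and $D\mu=0$, then $\mu\perp\mathcal R_\nu=\mathcal X$, so $\mu=0$. To compute $N_i\mu$, apply (15) at index $k$ with $p_k=0$, $e_{k-i}=\mu$, and all other values of $e$ zero. Since $I+hA_h=e^{hA_0}$ and $\mu\perp\mathcal R_{\nu-1}$, for $0\le l\le\nu$ we have

$$
\begin{aligned}
\pi_{k-l}&=\int_{(l-i-1)_+h}^{(l-i)_+h}B_0^Te^{sA_0^T}\mu\,ds\\
&=\frac{h^\nu}{\nu!}\big[(l-i)_+^\nu-(l-i-1)_+^\nu\big]D\mu+O(h^{\nu+1})|\mu| .
\end{aligned}
$$

The terms $L_j\Delta^j\pi_k$ with $j<\nu$ are therefore $O(h)|\mu|$. Also $\Delta^\nu\pi_k=\gamma_iD\mu+O(h)|\mu|$, where

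$$
\gamma_i=\frac1{\nu!}\sum_{l=0}^{\nu+1}(-1)^{\nu+1-l}\binom{\nu+1}{l}(l-i-1)_+^\nu .
$$

This is the value at $i+1$ of the B-spline with knots $0,\dots,\nu+1$. It is positive because $0<i+1<\nu+1$. □

Lemmas 8 and 9 treat the two parts of Criterion 3. In both, $h$ and $\delta$ are sufficiently small.

**Lemma 8.** *Under Criterion 3(i), suppose that a window contains $\nu+1$ slack steps, including $a$ and $b$. Then every multiplier on it is zero.*

**Proof.** By (12) and (14), $|\alpha_k|\lesssim|\pi_k|/\eta$, and $\pi_k=0$ on slack steps. Lemma 7 gives (7) with $K\lesssim1/\eta$ and $r_k=-\sum_{i<\nu}N_i\mu_{k-i}$.

Since $D$ is injective on $\mathcal M$, there is a vector $y$ with $|y|\lesssim1$ and $y^TD\mu=-\chi^T\mu$ on $\mathcal M$. By (13) and Lemma 7, for small $h$,

$$
|r_k|\lesssim\sum_{i<\nu}|\mu_{k-i}|\lesssim y^Tr_k\qquad(a+\nu\le k\le b). \tag{17}
$$

Also $K(b-a)h\lesssim\delta$. Lemma 6(i) therefore gives $\pi\equiv0$. It follows in turn that $\alpha\equiv0$, that $r\equiv0$ by (15), and that $\mu\equiv0$ by (17). Equation (16) gives $p_b=0$, and (14) gives $p\equiv0$. □

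**Lemma 9.** *Under Criterion 3(ii), there is an integer $\bar\nu\ge1$, depending only on $d_x$ and $d_u$, with the following property. If a window contains more than $\bar\nu$ slack steps with the same active rows of $C$ as step $a$, then every multiplier on it is zero.*

**Proof.** Call these steps *marked*, and let $I$ be their set of active rows. We identify each row of $C$ with the corresponding component of $v$ and $\pi$. At a marked step, $\pi_k=(0,\tau_k)$ is nonnegative and supported in $I$.

Complementarity gives $\tau_k^T(Cu_k-Cu^\circ)\ge0$. With (12), this yields

$$
\alpha_k\eta/2\le\pi_k^T(v_k-v^\circ).
$$

For $i\in I$, component $i$ of $v_k-v^\circ$ is $(Cu_k-d)_i\le0$. Let $J\subset I$, and let $\pi^J$ be $\pi$ with the components in $J$ deleted. Wherever the deleted components are nonnegative, we obtain

$$
|F_h^T\lambda_k|\lesssim\alpha_k\lesssim|\pi^J_k|/\eta. \tag{18}
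$$

The first inequality uses $CF_h=0$.

The window has at least two steps, so $h\le\delta\eta$. Taking $J=\emptyset$ in (18) gives $|p_{k-1}-p_k|\le|p_k|/2$ for small $\delta$. Thus $p$ vanishes either everywhere or nowhere on the window. In the first case (18) and (14) show that the multiplier is zero. Assume the second case.

We claim that any block of consecutive steps on which the components in $J$ are nonnegative contains a number of marked steps bounded in terms of $d_x$ and $d_u$. The proof is by downward induction on $J\subset I$. We may assume that the block has more than $d_x$ steps. Apply Lemma 7 to $\pi^J$ with $q=d_x$, and then Lemma 6(ii) in the maximum norm. For small $\delta$, this gives a polynomial $P$ of degree less than $d_x$ with

$$
|\pi^J_k-P(k)|_\infty\le\tfrac13|\pi^J_k|_\infty\le\tfrac12|P(k)|_\infty. \tag{19}
$$

If $P\equiv0$, then $\pi^J$ and $F_h^T\lambda$ vanish on the block, and (16) forces $p$ to vanish at its last step. Hence $P\not\equiv0$.

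The nonzero polynomials among $P_i$ and $P_i\pm P_j$, $i<j$, have at most $d_xd_u^2$ real zeros in total. Remove these points from the block. On each remaining piece, some component $P_i$ has constant sign and $|P_i|=|P|_\infty>0$. By (19), component $i$ of $\pi$ has the same strict sign there.

If the piece contains a marked step, then $i\in I\setminus J$ and the sign is positive. This is impossible when $J=I$. Otherwise the induction hypothesis for $J\cup\{i\}$ applies to the piece. This proves the claim, and the case $J=\emptyset$ defines $\bar\nu$. □

Put $\bar\nu=\nu$ under Criterion 3(i). Call a window *crowded* if it has exactly $\bar\nu+1$ slack steps with the active rows of step $a$, the last being $b$. By Lemmas 8 and 9, every multiplier on a crowded window is zero.

We use the following multiplier rule (Clarke, 1983, Theorem 6.1.1). Suppose that a locally Lipschitz cost is minimized over a closed set under finitely many locally Lipschitz equalities and inequalities. Then there are multipliers for the cost and these constraints, not all zero, such that the generalized gradient of the Lagrangian plus the normal cone of the set contains zero. The multipliers of the cost and the inequalities are nonnegative, and those of inactive inequalities vanish. For the problems below, this stationarity condition is (14). There $h\mu_k$ is a normal to $\mathcal S$ at $x_k$ plus the cost multiplier times the gradient of the cost in $x_k$.

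**Proof of Theorem 4.** It suffices to exclude crowded windows. Indeed, fix $\eta$ and a set of active rows. Start a maximal window at the first slack step with that margin and active set, then at the first such step not yet covered, and so on. This uses at most $1+T/(\delta\eta)$ windows, each with at most $\bar\nu$ such steps. Summing over the active sets and using $\eta\le\rho_2$ gives the bound $M/\eta$.

(i) Suppose that an optimal trajectory $z^*=(x^*,u^*)$ has a crowded window. Consider modifications of $z^*$ on this window that keep $x_a$ and $x_{b+1}$ fixed and satisfy

$$
\kappa(u_k)\le\max\{\kappa(u_k^*),\rho_*\},\qquad Cu_k\le d,\qquad x_k\in\mathcal S .
$$

They must obey the recursion given by (5), except that a jump $\xi\in\mathcal X$ is added to $x_{a+1}$. No such modification raises the cost. The jumps that occur form a convex set containing $0$.

We claim that $0$ is interior to this set. Otherwise $z^*$ minimizes $\zeta^T\xi$ over the modifications for some $\zeta\ne0$. The multiplier rule gives a multiplier on the window, which must be zero. Stationarity in $\xi$ says that $p_a$ equals, up to sign, the cost multiplier times $\zeta$. So the cost multiplier is zero too, which contradicts the rule.

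Now let $z'$ be any feasible trajectory with $N'>N$ steps. Delete the $N'-N$ steps that follow its step $a$. The result $\hat z$ has $N$ steps and a jump $\xi'\in\mathcal X$ at step $a$, and it satisfies all other constraints. Its excess cost is at most that of $z'$, because $\bar\ell\ge\ell(\rho_1)$.

By the claim, $z^*$ has a modification $z''$ with jump $-\epsilon\xi'$ for some $\epsilon>0$. The combination $(z''+\epsilon\hat z)/(1+\epsilon)$ has no jump, so it is feasible for P2. It is cheaper than $z^*$ if $z'$ has smaller excess cost than $z^*$. It is strictly feasible if $z'$ is. Both alternatives in the definition of a short horizon are therefore impossible.

(ii) The feasible set of P2 is compact. Choose an optimal trajectory $z^*$ with the fewest slack steps, and suppose that it has a crowded window. Consider modifications on the window that keep $x_a$ and $x_{b+1}$ fixed, obey the recursion, keep $x_k\in\mathcal S$, and satisfy

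$$
\kappa(u_k)\le\rho_*\ \text{ on the }\nu+1\text{ slack steps},\qquad \kappa(u_k)=\kappa(u^*_k)\ \text{ on the others}.
$$

Each modification is optimal for P2 and has no new slack step. By the choice of $z^*$, all $\nu+1$ steps stay slack. The margin of step $a$ and the cone $\mathcal K$ depend only on $x_a$. Hence the window is crowded for every modification.

Choose $\bar\mu\in\mathcal K\setminus\{0\}$, and minimize $h\sum_{k=a+1}^b\bar\mu^Tx_k$ over the compact set of modifications. At a minimizer, the multiplier rule gives (14) with

$$
\mu_k=\mu_k'+\alpha_*\bar\mu\in\mathcal K,
$$

where $\mu'_k$ is normal to $\mathcal S$ and $\alpha_*\ge0$ is the cost multiplier. By Lemma 8, $p$, $\alpha$, and $\mu$ vanish. Then $0=\chi^T\mu_b\ge\alpha_*\varrho|\bar\mu|$, so $\alpha_*=0$. This contradicts the rule. □

## 6. Numerical solution method

The results lead to a small change in the usual procedure. First solve the linear conditions $(A+BF)\mathcal X\subset\mathcal X$ for $F$. Then form $\Psi_h$ from $A+BF$ instead of $A$. Problem P2 has the same variables and constraint cones as before. The control $u_k+F(x(t)-x_k)$ keeps the state in $\mathcal X$ at all times, and the other constraints of P1 hold to within $O(h)$ between nodes. If $\mathcal X=\mathbb R^{d_x}$, then $F=0$ is a friend and nothing changes.

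The horizon is short if one more step raises the optimal cost by less than $h\ell(\rho_1)$, which takes one more solve to check. For minimum time problems, one usually fixes $N\ge d_x$ and searches for the least feasible $h$. If that $h$ is positive and small, the program is not strictly feasible there, since controllability of $(A_h,B_h)$ would otherwise allow a smaller step. The horizon is then short whenever some longer horizon with the same step is strictly feasible.

Solver tolerances can hide locking. If the interior nodes are only within $\epsilon$ of $\mathcal X$, summing the perturbed form of (6) adds $O(t_f\epsilon h^{-2j})$ to the right side of (3).

## 7. Example 1: planetary landing

Consider $\ddot q=A_1q+A_2\dot q+u+g$, which includes a rotating frame and linear drag. Let $q$ be confined to any closed convex set with nonempty interior, and let $C$ be absent. Criterion 3(i) holds with $F=0$, and every violated step has margin $\rho_1$. On fine grids, Theorem 4 gives an optimal solution with at most $M/\rho_1$ violated steps. On a short horizon, every optimal solution obeys this bound.

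The mechanism is easy to see when $A_1=A_2=0$ and the position set is a landing cone with axis $e$. Fix bounds $|u_k|\le\Gamma_k$, and suppose that three steps $k_0<k_1<k_2$ satisfy them strictly. Add $\epsilon e/\prod_{j\ne i}(k_i-k_j)$ to $u_{k_i}$, with $\epsilon>0$. The position at node $k$ changes by

$$
\epsilon h^2\,[k_0,k_1,k_2]\big(k-\tfrac12-\cdot\big)_+\;e .
$$

This is a nonnegative multiple of $e$, and the state after step $k_2$ is unchanged. Increasing $\epsilon$ makes one of the three bounds tight. Repeating the operation leaves at most two steps with $|u_k|<\Gamma_k$, on every grid.

Since $\Gamma$ is unchanged, this special case also covers mass depletion in the logarithmic variables of Açıkmeşe and Ploen (2007), provided there are no pointing or speed constraints.

## 8. Example 2: constant altitude rendezvous

The second example of Harris and Açıkmeşe (2014) has the dynamics

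$$
\ddot r_1=3\omega^2r_1+2\omega\dot r_2+u_1,\qquad \ddot r_2=-2\omega\dot r_1+u_2,\qquad \ddot r_3=-\omega^2r_3+u_3,
$$

where subscripts now denote components. The subspace is $\mathcal X=\{r_1=\dot r_1=0\}$, so $\mathcal W=\{r_1=0\}$.

Take $F=0$ and $\lambda^Tx=r_1$. Then $\lambda^TA^3=-\omega^2\lambda^TA$, and $\lambda^TA^2x=2\omega\dot r_2$ on $\mathcal X$. Summing (4) gives

$$
\lambda^T\Psi_h^{-1}x=\frac2\omega\Big(1-\frac{\omega h}2\cot\frac{\omega h}2\Big)\dot r_2\qquad(x\in\mathcal X).
$$

The coefficient is positive for $0<\omega h<2\pi$. By (6), the range rate $\dot r_2$ is the same at every node. The boundary conditions of that example require it to change from $-0.5$ to $0$.

The zero-order-hold program with $x_k\in\mathcal X$ is therefore infeasible for every step shorter than an orbital period, whatever the final time and thrust limits. This concerns exact enforcement of both equations defining $\mathcal X$. Imposing only $r_1=0$, or using a tolerance, gives a different program.

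The friend $Fx=(-2\omega\dot r_2,0,0)$ removes the obstruction. The pointing constraint is $u_3\le u_2$. With $u_2=u_3$, one input drives a double integrator and an oscillator, and this system is controllable. Thus Criterion 3(ii) holds. The running cost is constant, so on a short horizon the number of violated steps is bounded uniformly over fine grids.

## 9. Example 3: a positive sampling zero

This example shows that strong controllability of the constrained output cannot replace maximal relative degree in Theorem 4(ii). Let

$$
\ddot q=u_2,\qquad \dot y_1=u_1+\dot q,\qquad \dot y_2=y_1+q/26,
$$

with $y_1,y_2\ge0$, $1\le|u|\le4$, constant running cost, and zero initial and final states. Here $\mathcal X=\mathbb R^4$ and $F=0$. Since $q=26(\dot y_2-y_1)$, the output $y$ can be prescribed freely and determines the state and input. The system with output $y$ is thus right invertible with no invariant zeros, that is, strongly controllable.

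Problem P0 is feasible. Take $y_1=0$, and let $y_2$ be a train of adjacent cubic B-splines with uniform knots, scaled so that $u_2=26\dddot y_2$ takes the values $1,-3,3,-1$. If the splines are short, then $u_1=-\dot q$ is small and $1\le|u|\le4$. So P0 and P1 have the same optimal value.

The sampled transfer matrix from $u$ to $y$ is

$$
\begin{bmatrix}\dfrac{h}{z-1}&\dfrac{h^2(z+1)}{2(z-1)^2}\\[3mm] \dfrac{h^2(z+1)}{2(z-1)^2}&\dfrac{27}{26}\,\dfrac{h^3(z^2+4z+1)}{6(z-1)^3}\end{bmatrix},
\quad\text{which equals}\quad
\begin{bmatrix}-2h&3h^2\\3h^2&-\tfrac92h^3\end{bmatrix}\ \text{ at } z=\tfrac12 .
$$

The row $(3h/2,\,1)$ annihilates the second matrix. Every discrete trajectory from zero to zero therefore satisfies

$$
\sum_k2^k\Big(\tfrac{3h}2\,y_1(kh)+y_2(kh)\Big)=0 .
$$

The state constraints force $y=0$ at all nodes. The transfer matrix is nonsingular at $z=-1$, and hence as a rational matrix, so all controls vanish. On every grid, the only feasible point of P2 violates the lower bound at every step.

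## 10. Summary and conclusions

Continuous-time lossless convexification with state constraints does not pass automatically to the program that is solved. On a controllability subspace, the zero-order hold converges for all strictly feasible data exactly when the even powers of $A$ map $\mathcal X$ into $\mathcal X+\operatorname{im}B$. A hold built from a friend always converges for such data. With that hold, violations of the non-convex bound are controlled independently of the grid in two settings: convex state constraints of maximal relative degree, and, on short horizons, subspace constraints with linear control constraints that satisfy Criterion 3(ii).

The theorem does not cover pointing constraints together with state inequalities. It also excludes state inequalities of lower relative degree, for which Example 3 shows that the conclusion can fail.

## References

Açıkmeşe, B., & Blackmore, L. (2011). Lossless convexification of a class of optimal control problems with non-convex control constraints. *Automatica*, 47(2), 341–347.

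Açıkmeşe, B., & Ploen, S. R. (2007). Convex programming approach to powered descent guidance for Mars landing. *Journal of Guidance, Control, and Dynamics*, 30(5), 1353–1366.

Åström, K. J., Hagander, P., & Sternby, J. (1984). Zeros of sampled systems. *Automatica*, 20(1), 31–38.

Babuška, I., & Suri, M. (1992). On locking and robustness in the finite element method. *SIAM Journal on Numerical Analysis*, 29(5), 1261–1293.

Cerf, R., & Mariconda, C. (1995). On bang-bang constrained solutions of a control system. *SIAM Journal on Control and Optimization*, 33(2), 554–567.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. Wiley.

Coppel, W. A. (1971). *Disconjugacy*. Springer.

de Boor, C. (2005). Divided differences. *Surveys in Approximation Theory*, 1, 46–69.

Grizzle, J. W., & Shor, M. H. (1988). Sampling, infinite zeros and decoupling of linear systems. *Automatica*, 24(3), 387–396.

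Harris, M. W., & Açıkmeşe, B. (2014). Lossless convexification of non-convex optimal control problems for state constrained linear systems. *Automatica*, 50, 2304–2311.

Kiami, S. (2024). Lossless convexification for linear systems with piecewise linear controls. arXiv:2411.18004.

Kunhippurayil, S., & Harris, M. W. (2022). Strong observability as a sufficient condition for non-singularity and lossless convexification in optimal control with mixed constraints. *Control Theory and Technology*, 20.

Leparoux, C., Hérissé, B., & Jean, F. (2022). Structure of optimal control for planetary landing with control and state constraints. *ESAIM: Control, Optimisation and Calculus of Variations*, 28.

Luo, D., Echigo, K., & Açıkmeşe, B. (2024). Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems. arXiv:2410.09748.

Luo, D., Spada, F., & Açıkmeşe, B. (2025). Discrete-time lossless convexification for pointing constraints. Preprint.

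Malyuta, D., Reynolds, T. P., Szmuk, M., Lew, T., Bonalli, R., Pavone, M., & Açıkmeşe, B. (2022). Convex optimization for trajectory generation. *IEEE Control Systems Magazine*, 42(5), 40–113.

Upadhyay, V., Ganguly, S., & Chatterjee, D. (2026). Exact solutions to a class of constrained optimal control problems via lossless convexification for digital control. arXiv:2607.12109.

Wonham, W. M. (1985). *Linear multivariable control: A geometric approach*. Springer.
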